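\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Short Proof of Wirtinger-based Exponential Stability\\ for Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the exponential stability theorem of Barreau, Seuret and Gouaisbaut for linear systems with a constant discrete and distributed delay. Their functional is kept, but none of their lemmas is called upon: the Cauchy--Schwarz inequality and one integration by parts formula are enough. The proof also covers non-strict LMIs, semidefinite weights and Lipschitz initial conditions. It always gives the published decay rate, and it gives the published overshoot constant unless the matrix $P$ of the functional is negative definite. In that case, a counterexample shows that the published constant can fail, and a corrected one is proved.
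\end{abstract}

\section{Introduction}

Delays enter a control loop as soon as a signal takes time to travel or a sensor averages its measurements \citep{gu}. For such a loop, one wants to know how fast the solutions converge and how large they may become in the meantime.

Stability can be studied through the characteristic roots \citep{sipahi}, by treating the delay as an uncertainty \citep{kao}, or with a Lyapunov--Krasovskii functional. The last method extracts both a decay rate and an overshoot constant from linear matrix inequalities (LMIs), as in \citet{mondie}, \citet{xu} and \citet{hien}. \citet[Theorem~1]{bsg} obtained an estimate of this kind in which the matrix $P$ of the functional need not be positive definite. Their proof relies on four results: the Wirtinger-based inequality of \citet{sg}, Jensen's inequality, Finsler's lemma, and a Bessel-like inequality for weighted double integrals, to which they devote an appendix.

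These integral inequalities have their own literature. \citet{liu} shortened the proof of a general form of the first one by optimizing over a free vector. \citet{hien} derived weighted single and double integral inequalities by a Schur complement argument. \citet{fn} and \citet{fsnx} gathered many such inequalities into general theorems, and the latter paper traces them to the least-squares principle.

The aim here is to prove the theorem without this apparatus. One integration by parts formula both differentiates the functional and evaluates the moments of $\dot x$ that occur in the two LMIs. Each bound that remains is then a single application of the Cauchy--Schwarz inequality. The published statement also needs one correction: in the overshoot constant, $\lmax(P)$ has to be replaced by $\max\{\lmax(P),0\}$. This changes nothing unless $P\prec0$, and without it the statement is false.

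Section~2 presents the system and the two facts of calculus to be used. Section~3 contains the theorem and its complete proof. Section~4 compares this proof with earlier arguments and states the counterexample. The latter is built in Appendix~A and plays no part in the proof of the theorem.

\medskip\noindent
\textbf{Notations.} The set of real symmetric $n\times n$ matrices is $\mathbb S^n$, and $\He(M)=M+M^\top$. A list $(a,b,\dots)$ of vectors is read as a column. The Euclidean norm is $|\cdot|$, and $|a|_M^2=a^\top Ma$ for $M\succeq0$. For a function $\psi$ of time, $\psi_t(s)=\psi(t+s)$. \emph{An integral without bounds is taken over $s\in[-h,0]$.}

\section{Problem Statement}

\subsection{System data}

Let $h>0$ and $A,A_d,A_D\in\mathbb R^{n\times n}$, and consider
\begin{equation}\label{eq:sys}
\begin{cases}
\dot x(t)=Ax(t)+A_d\,x(t-h)+A_D\displaystyle\int x_t, & t\geqslant0,\\
x(t)=\phi(t), & t\in[-h,0].
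\end{cases}
\end{equation}
The initial condition $\phi$ is Lipschitz, with norm $\|\phi\|_W=\max\{\|\phi\|_\infty,\|\dot\phi\|_\infty\}$. The solution is then locally Lipschitz on $[-h,\infty)$ and continuously differentiable for $t>0$.

\begin{de}
Given $\alpha\geqslant0$, system \eqref{eq:sys} is \emph{$\alpha$-stable} if there is $\gamma\geqslant1$ such that $|x(t)|\leqslant\gamma e^{-\alpha t}\|\phi\|_W$ for all $\phi$ and all $t\geqslant0$.
\end{de}

\begin{remark}
\citet{bsg} take $\phi$ differentiable. Such a function is Lipschitz whenever $\|\phi\|_W$ is finite, so their setting is included.
\end{remark}

\subsection{Preliminary Results}

Let $M\succeq0$, and let $g$ (scalar) and $f$ (vector-valued) be square integrable. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:cs}
\Big|\int gf\Big|_M^2\leqslant\Big(\int|g|\,|f|_M\Big)^2\leqslant\int g^2\int|f|_M^2 .
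\end{equation}
For a locally Lipschitz function $\psi$, integration by parts gives
\begin{equation}\label{eq:ibp}
\int(h+s)\,\dot\psi_t=h\psi(t)-\int\psi_t .
\end{equation}

\section{Exponential Stability}

For $\alpha\geqslant0$, define $\kappa$ by $h/\kappa=\int(h+s)e^{-2\alpha s}$. Thus
\[
\kappa=\frac{4\alpha^2h}{e^{2\alpha h}-2\alpha h-1}\quad\text{if }\alpha>0,
\qquad \kappa=\frac2h\quad\text{if }\alpha=0 .
\]

\begin{theo}\label{th:main}
Let $h>0$ and $\alpha\geqslant0$. Suppose that $P\in\mathbb S^{2n}$, positive semidefinite $R,S\in\mathbb S^n$, $Y\in\mathbb R^{n\times4n}$ and $\beta_1>0$ satisfy
\begin{gather}
P+\frac{e^{-2\alpha h}}{h}\diag(0,S)+\kappa\begin{bmatrix}h^2R&-hR\\-hR&R\end{bmatrix}-\beta_1\diag(I,0)\succeq0,\label{eq:pos}\\
\Phi+\He(F_4^\top Y)\preceq0,\label{eq:neg}
\end{gather}
where
\begin{gather*}
\Phi=\He\big(F_1^\top P(F_0+\alpha F_1)\big)+\diag(S,-e^{-2\alpha h}S,0,0)+h^2F_3^\top RF_3-e^{-2\alpha h}F_2^\top\diag(R,3R)F_2,\\
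F_0=\begin{bmatrix}0&0&I&0\\I&-I&0&0\end{bmatrix},\quad
F_1=\begin{bmatrix}I&0&0&0\\0&0&0&hI\end{bmatrix},\quad
F_2=\begin{bmatrix}I&-I&0&0\\I&I&0&-2I\end{bmatrix},\\
F_3=\begin{bmatrix}0&0&I&0\end{bmatrix},\quad
F_4=\begin{bmatrix}A&A_d&-I&hA_D\end{bmatrix}.
\end{gather*}
Then system \eqref{eq:sys} is $\alpha$-stable, with $|x(t)|\leqslant\sqrt{\beta_2/\beta_1}\;e^{-\alpha t}\|\phi\|_W$ for $t\geqslant 0$, where
\[
\beta_2=(1+h^2)\max\{\lmax(P),0\}+h\lmax(S)+\frac{h^3}{2}\lmax(R).
\]
\end{theo}

\begin{proof}
Along a solution, put $m=\int x_t$, $\bar x=(x(t),m)$ and $\xi=(x(t),x(t-h),\dot x(t),m/h)$. Then $F_1\xi=\bar x$, $F_0\xi=\dot{\bar x}$ and $F_4\xi=0$, so \eqref{eq:neg} gives $\xi^\top\Phi\xi\leqslant0$. With $p(t)=e^{2\alpha t}|x(t)|_S^2$ and $r(t)=e^{2\alpha t}|\dot x(t)|_R^2$, let
\[
E(t)=e^{2\alpha t}\,\bar x^\top P\bar x+\int p_t+h\int(h+s)\,r_t .
\]

\emph{Part 1: $E$ does not increase.} Applied to a primitive of $r$, formula \eqref{eq:ibp} shows that $\int(h+s)r_t$ is continuous for $t\geqslant0$ and has derivative $hr(t)-\int r_t$ for $t>0$. Write $F_2\xi=(u,v)$. Since $r_t\geqslant e^{2\alpha(t-h)}|\dot x_t|_R^2$ on $[-h,0]$,
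\begin{align*}
\dot E&=2e^{2\alpha t}\,\bar x^\top P(\dot{\bar x}+\alpha\bar x)+p(t)-p(t-h)+h^2r(t)-h\int r_t\\
&\leqslant e^{2\alpha t}\,\xi^\top\Phi\xi+e^{2\alpha(t-h)}\Big(|u|_R^2+3|v|_R^2-h\int|\dot x_t|_R^2\Big).
\end{align*}
Take $g=1+2s/h$ and $f=\dot x_t-u/h$, where $u=\int\dot x_t$. Then $\int g=0$, $\int g^2=h/3$ and, by \eqref{eq:ibp}, $\int gf=\frac2h(hx(t)-m)-u=v$. Hence \eqref{eq:cs} reads
\begin{equation}\label{eq:w}
3|v|_R^2\leqslant h\int|\dot x_t-u/h|_R^2=h\int|\dot x_t|_R^2-|u|_R^2 ,
\end{equation}
and therefore $\dot E\leqslant e^{2\alpha t}\xi^\top\Phi\xi\leqslant0$.

\emph{Part 2: Exponential estimate.} Use \eqref{eq:cs} with $g=1$, $f=x_t$, and then with $g=\sqrt{h+s}\,e^{-\alpha s}$, $f=\sqrt{h+s}\,e^{\alpha s}\dot x_t$. In view of \eqref{eq:ibp}, this gives
\begin{equation}\label{eq:j}
|m|_S^2\leqslant he^{2\alpha(h-t)}\int p_t,\qquad
|hx(t)-m|_R^2\leqslant\frac h\kappa\,e^{-2\alpha t}\int(h+s)\,r_t .
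\end{equation}
By \eqref{eq:pos}, \eqref{eq:j} and Part~1, in that order,
\begin{equation}\label{eq:chain}
\beta_1|x(t)|^2\leqslant\bar x^\top P\bar x+\frac{e^{-2\alpha h}}{h}|m|_S^2+\kappa|hx(t)-m|_R^2\leqslant e^{-2\alpha t}E(t)\leqslant e^{-2\alpha t}E(0).
\end{equation}
Finally, $E(0)\leqslant\beta_2\|\phi\|_W^2$, because $|\bar x(0)|^2\leqslant(1+h^2)\|\phi\|_W^2$, $e^{2\alpha s}\leqslant1$ and $\int(h+s)=h^2/2$. This proves the estimate. Taking $t=0$ and a nonzero constant $\phi$ shows that $\beta_2/\beta_1\geqslant1$.
\end{proof}

\begin{remark}\label{rk:const}
\citet{bsg} assume $R,S\succ0$ and strict inequalities in \eqref{eq:pos} and \eqref{eq:neg}. Their constant is
\[
\beta_2^\circ=(1+h^2)\lmax(P)+h\lmax(S)+\frac{h^3}{2}\lmax(R).
\]
Theorem~\ref{th:main} therefore gives their conclusion of $\alpha$-stability for every feasible $P$, and exactly their estimate whenever $\lmax(P)\geqslant0$, which includes every indefinite $P$. The case $P\prec0$ is examined in Section~\ref{sec:neg}.
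\end{remark}

\begin{remark}
By Fubini's theorem, $e^{-2\alpha t}E(t)$ is the functional of \citet{bsg}, who adapted it from \citet{mondie} and \citet{sg}. Writing a repeated integral as a single weighted one is classical; its use in this field is discussed by \citet{fsnx}.
\end{remark}

Strict LMIs give a little more, and in particular exponential convergence when $\alpha=0$.

\begin{coro}
If the assumptions of Theorem~\ref{th:main} hold with \eqref{eq:pos} and \eqref{eq:neg} strict, then system \eqref{eq:sys} is $\alpha'$-stable for some $\alpha'>\alpha$.
\end{coro}

\begin{proof}
Both left-hand sides are continuous in $\alpha$, so the LMIs still hold for a slightly larger value.
\end{proof}

\section{Examples and Comparisons}

\subsection{Comparison with earlier arguments}

The only earlier proof of the theorem that we know is the original one. Table~\ref{tab} lists the results on which it relies, together with the most direct substitutes that we know in the literature.

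\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.5cm}|p{4.2cm}|p{4.8cm}|p{2.2cm}}
Step & \citet{bsg} & Known substitute & Here\\ \hline
Bound on the derivative & Wirtinger-based inequality, quoted & Auxiliary function with a free vector, then optimization \citep[Lemma~1]{liu} & Line \eqref{eq:w}\\ \hline
Lower bound, term in $S$ & Jensen's inequality, quoted & Block matrix and Schur complement \citep[Lemma~1]{hien} & Left half of \eqref{eq:j}\\ \hline
Lower bound, term in $R$ & Projection for a scalar product given by a double integral & The same argument for a double integral & Right half of \eqref{eq:j}\\ \hline
Slack matrix $Y$ & Finsler's lemma, quoted & & $F_4\xi=0$
\end{tabular}
\caption{Ingredients of the proofs.}\label{tab}
\end{table}

The bounds themselves are not new. Line \eqref{eq:w} is the inequality of \citet{sg}, obtained here by applying \eqref{eq:cs} to $\dot x_t$ minus its mean. The two halves of \eqref{eq:j} are Jensen's inequality and the weighted inequality of \citet{hien} and \citet{bsg}. All three also follow from Theorem~1 of \citet{fsnx}, whose proof uses an inverse Gram matrix and Kronecker products.

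The gain is that none of them has to be prepared or quoted. The proof of Section~3 contains no double integral, projection, free vector or matrix inverse. It applies as it stands to singular $R$ and $S$, and to the jump that $\dot x$ generally has at $t=0$.

\subsection{A negative definite matrix $P$}\label{sec:neg}

The original proof bounds $\bar x(0)^\top P\bar x(0)$ by $(1+h^2)\lmax(P)\|\phi\|_\infty^2$, a step which requires $\lmax(P)\geqslant0$. The next result shows that the LMIs do not force this sign, and that no other argument can give $\beta_2^\circ$ in general.

\begin{proposition}\label{pr:cex}
There are $h>0$, a system \eqref{eq:sys} with $n=2$, matrices $P\prec0$, $R\succ0$, $S\succ0$, $Y$ and a number $\beta_1>0$ with the following properties. The LMIs \eqref{eq:pos} and \eqref{eq:neg} hold strictly for all sufficiently small $\alpha\geqslant0$, and yet, for some affine $\phi$ and some $T>0$,
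\[
\beta_1|x(T)|^2>\beta_2^\circ\,e^{-2\alpha T}\|\phi\|_W^2 .
\]
\end{proposition}

The proof is given in Appendix~A.

\section{Conclusion}

The exponential stability theorem of \citet{bsg} follows from one integration by parts formula and three uses of the Cauchy--Schwarz inequality, under slightly weaker assumptions than the original ones. The published decay rate is always valid. The published overshoot constant is valid when $\lmax(P)\geqslant0$ and can fail otherwise. It becomes valid in all cases once $\lmax(P)$ is replaced by its positive part.

\appendix

\section{Construction of the Counterexample}

We prove Proposition~\ref{pr:cex} with a system which, for small $h$, follows a second-order differential equation. Throughout, $z=(q,w)\in\mathbb R^2\times\mathbb R^2$ and $T=3\pi/2$.

\medskip\noindent
\emph{Part 1: A differential equation.} We construct $G\in\mathbb R^{2\times4}$, a quadratic form $U$, a number $\beta_1>0$ and a solution of $\ddot y=G(y,\dot y)$ such that, for all $z\neq0$,
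\begin{gather}
\beta_1|q|^2<U(z)<\tfrac54|z|^2-q^\top w,\label{eq:a1}\\
\beta_1|y(T)|^2>\tfrac52\max\{|y(0)|^2,|\dot y(0)|^2\},\label{eq:a2}\\
\nabla U(z)^\top(w,Gz)<0.\label{eq:a3}
\end{gather}
For $k>0$, start from the equations and the solution
\[
\ddot y_1=-y_1,\quad 9\ddot y_2=-y_2+k(y_1+\dot y_1),\qquad
y(t)=\big(\sin t-\cos t,\ \tfrac k4(3\sin\tfrac t3-\sin t)\big).
\]
Here $y(0)=(-1,0)$, $\dot y(0)=(1,0)$ and $y(T)=(-1,k)$. With $q$ as position and $w$ as velocity, introduce the coordinates
\[
\zeta_1=q_1+w_1,\quad\zeta_2=w_1-q_1,\quad\zeta_3=\zeta_1+8q_2/k,\quad\zeta_4=\zeta_2+8w_2/k .
\]
The equations become $\dot\zeta=(\zeta_2,-\zeta_1,\zeta_4,-\zeta_3/9)$, so they conserve the positive definite form
\[
U=\tfrac1{16}\big(3\zeta_1^2+3\zeta_2^2+\zeta_3^2+9\zeta_4^2\big).
\]
From $2q_1^2\leqslant\zeta_1^2+\zeta_2^2$ and $(\zeta_3-\zeta_1)^2\leqslant\frac43(3\zeta_1^2+\zeta_3^2)$, we get $q_1^2\leqslant8U/3$ and $q_2^2\leqslant k^2U/3$. The left inequality of \eqref{eq:a1} thus holds with $\beta_1=3/(k^2+9)$. As $k\to\infty$, the coefficients of $U$ tend to those of $q_1^2+w_1^2-q_1w_1$, a form bounded by $|z|^2-q^\top w$, while $\beta_1|y(T)|^2\to3$. We can therefore fix $k$ so that \eqref{eq:a1} and \eqref{eq:a2} hold.

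Now multiply all the solutions by $e^{-\eta t}$ and replace $U(q,w)$ by $U(q,w+\eta q)$. The new functions are the solutions of another equation $\ddot y=G(y,\dot y)$ with constant coefficients, along which the new form satisfies $\dot U=-2\eta U$. This gives \eqref{eq:a3}. Fix $\eta>0$ small enough to preserve \eqref{eq:a1} and \eqref{eq:a2}. None of $G$, $U$, $\beta_1$ and $y$ depends on $h$.

\medskip\noindent
\emph{Part 2: The delay system and its LMIs.} Let $\alpha=0$. Write $G=[G_1\ \ G_2]$ with square blocks and set
\[
A=\tfrac1hI+G_2,\qquad A_d=-\tfrac1hI,\qquad A_D=\tfrac12G_1-\tfrac1hG_2 .
\]
For $\xi=(a,b,c,q)$, put $w=2(a-q)/h$ and $\varepsilon=(a+b-2q)/h$. Then $(a-b)/h=w-\varepsilon$, and $F_4\xi=0$ means $c=w-\varepsilon+\frac h2Gz$. Thus $(z,\varepsilon)$ are coordinates on $\ker F_4$, and $z$ gives coordinates for $\bar x=F_1\xi=(q+\frac h2w,\,hq)$. In these coordinates, the vector $\dot{\bar x}=F_0\xi$ for $\xi\in\ker F_4$ becomes
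\begin{equation}\label{eq:z}
\dot z=(w-\varepsilon,\,Gz).
\end{equation}
With $\sigma=\frac54+\frac{1+h^2}{h}$, define
\[
R=\frac{5}{2h^3}I,\qquad S=\frac\sigma hI,\qquad \bar x^\top P\bar x=U(z)-\sigma|q|^2-\tfrac54|w|^2 .
\]
The quadratic form of the left-hand side of \eqref{eq:pos} is $U(z)-\beta_1|q+\frac h2w|^2$. By \eqref{eq:a1}, it is positive definite for small $h$. Again by \eqref{eq:a1}, for small $h$,
\[
\bar x^\top P\bar x+\tfrac1h|\bar x|^2=U(z)-\tfrac54|z|^2+q^\top w+\tfrac h4|w|^2\leqslant0 .
\]
Hence $\lmax(P)\leqslant-1/h$, and $\beta_2^\circ\leqslant-\frac{1+h^2}{h}+\sigma+\frac54=\frac52$.

On $\ker F_4$, the contributions of $P$, $S$ and $R$ to $\xi^\top\Phi\xi$ are, respectively,
\begin{gather*}
\nabla U(z)^\top(w-\varepsilon,Gz)-2\sigma q^\top(w-\varepsilon)-\tfrac52w^\top Gz,\\
\sigma(w-\varepsilon)^\top(2q+h\varepsilon),\qquad
\tfrac{5}{2h}\big(|c|^2-|w-\varepsilon|^2-3|\varepsilon|^2\big).
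\end{gather*}
Their sum is
\[
\xi^\top\Phi\xi=\nabla U(z)^\top(w-\varepsilon,Gz)+\sigma h(w-\varepsilon)^\top\varepsilon-\tfrac52\varepsilon^\top Gz+\tfrac{5h}{8}|Gz|^2-\tfrac{15}{2h}|\varepsilon|^2 .
\]
Since $\sigma h$ stays bounded as $h\to0$, \eqref{eq:a3} provides $\delta,C>0$, independent of $h$, such that for small $h$
\begin{equation}\label{eq:diss}
\xi^\top\Phi\xi\leqslant-(2\delta-Ch)|z|^2+C|z||\varepsilon|-\tfrac{15}{2h}|\varepsilon|^2\leqslant-\delta|z|^2-\tfrac1h|\varepsilon|^2 .
\end{equation}
The unit vectors $\xi\in\mathbb R^8$ with $\xi^\top\Phi\xi\geqslant0$ therefore form a compact set on which $F_4\xi\neq0$. So \eqref{eq:neg} holds strictly with $Y=-\tau F_4$ and $\tau$ large.

\medskip\noindent
\emph{Part 3: The solution.} Take $\phi(s)=y(0)+s\dot y(0)$. As $h\to0$, we have $z(0)\to(y(0),\dot y(0))$ and $\|\phi\|_W\to\max\{|y(0)|,|\dot y(0)|\}$, while
\[
E(0)=U(z(0))+\tfrac{\sigma h^2}{12}|\dot y(0)|^2
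\]
stays bounded. The proof of Theorem~\ref{th:main} gives $\dot E\leqslant\xi^\top\Phi\xi$, and \eqref{eq:chain} gives $E\geqslant0$. By \eqref{eq:diss},
\[
\int_0^T|\varepsilon(t)|^2\,dt\leqslant hE(0)\longrightarrow0 .
\]
Variation of constants in \eqref{eq:z} now yields $z(T)\to(y(T),\dot y(T))$, so $x(T)=q(T)+\frac h2w(T)\to y(T)$. By \eqref{eq:a2}, we can fix $h$ so small that $\beta_1|x(T)|^2>\frac52\|\phi\|_W^2$. Since $\beta_2^\circ\leqslant\frac52$, the inequality of Proposition~\ref{pr:cex} follows for every $\alpha\geqslant0$. Both LMIs are strict at $\alpha=0$, so they remain strict for small $\alpha>0$. \hfill$\square$

\end{document}
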